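# Winning Without Learning the Game: Polynomial Bounds Against Recency-Biased Opponents in Symmetric Zero-Sum Games Without Draws

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION

An opponent who expects the future to resemble the past can be exploited. Blum and Dutz [4] showed that, in symmetric zero-sum games where every action beats and is beaten by some other, this is possible even for a player who does not know the game and never sees a payoff. Sriraman and Agrawal [12] extended the question to real-valued payoffs and randomizing opponents.

Both papers meet the same obstacle at *fictitious play*, or follow-the-leader, the opponent who best responds to our entire history. With $n$ actions and $T$ rounds, Blum and Dutz give up $O(3^n+n^4\log(nT))$ rounds, and Sriraman and Agrawal state a bound of $O(n^{n^2})$ rounds for recovering the matrix. Each new query must outweigh everything played before it. Both papers obtain polynomial bounds when memory is cut to a short window.

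**Example 1.1.** *Add actions $1,\dots,m$, with $m\ge3$, to rock-paper-scissors. Each original action beats each new one by $2/3$. Action $k+1$ beats action $k$ by $1$, cyclically, and all other payoffs between distinct new actions are $\pm1/3$.*

*The best response to $k$ is $k+1$. However, $k+1$ scores below the average of the original actions unless $k$ makes up at least half of our history. Arranging this for every $k$ in turn takes at least $2^{m-2}$ rounds. None of that work is needed in order to win, since Rock beats every new action.*

We show that this is a general phenomenon. Winning replies can be found near a minimax strategy, and we can steer the opponent's belief there without knowing where it is. Our results are as follows.

1. **Fictitious play can be beaten at polynomial cost.** Suppose payoffs lie in $[-1,1]$, payoffs between distinct actions have magnitude at least $\gamma$, and every action is beaten by some action. An efficient deterministic algorithm wins all but $O(n^9\gamma^{-13}+n^6\log(nT))$ rounds (Theorem 3.5).
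2. **So can every known recency bias.** Let the opponent best respond to a history weighted by any known nonincreasing function of age. In the same games, for fixed $\gamma$, we find a winning reply to every action in polynomially many rounds, uniformly over the weights. In win/lose games we then win all but $n^{O(1)}$ rounds of an infinite play (Theorem 4.3 and Corollary 4.4).
3. **We determine which recency biases quickly reveal a minimax strategy.** For arbitrary symmetric zero-sum games, an $\varepsilon$-minimax strategy can be learned in $\mathrm{poly}(n,1/\varepsilon)$ rounds exactly when the total weight of the opponent's memory grows at least like a power of time (Theorem 4.5). The upper bound tolerates noisy opponents. For log-convex weights, it does not require knowing the weights (Theorem 4.6).

The bound of [4] allows draws between distinct actions, which our winning results exclude. In general-sum games, Brown, Schneider and Vodrahalli [6] used the obstacle in Example 1.1 to prove an exponential lower bound for learning a Stackelberg strategy from a mean-based opponent. Ananthakrishnan, Dagan and Yang [3] showed that even local Stackelberg strategies need time exponential in the inverse accuracy. Ahmadi et al. [2] showed that maximizing total payoff against fictitious play is NP-hard even in a known zero-sum game.

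We use three earlier ideas. The copycat strategy of Feldman, Kalai and Tennenholtz [7], developed further in [1], forces an approximate draw without payoffs. We combine it with the be-the-leader argument [9]. As in [3], we keep the history away from the boundary of the simplex so that small moves can be undone.

## 2 PROBLEM SETUP

### 2.1 Common Framework

1. The actions are $A=\{1,\dots,n\}$, with $n\ge3$. We write $e_i$ for the unit vectors, $u$ for the uniform distribution, and $\|\cdot\|$ for the $\ell_1$ norm.
2. Playing $i$ against $j$ pays $M_{ij}\in[-1,1]$, where $M=-M^\top$ is unknown. A round is *won* if our payoff is positive. After each round we see only the opponent's action.
3. The opponent has a *forgetting curve* $1=w(0)\ge w(1)\ge\dots\ge0$; compare [8]. Put $W(t)=\sum_{j<t}w(j)$. After we play $a_1,\dots,a_t$, their belief is $c_t/W(t)$, where
$$c_t=\sum_{s\le t}w(t-s)\,e_{a_s}.$$
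Fictitious play is the case $w\equiv1$. Other curves give sliding windows, exponential discounting and power-law memory. We know $w$, except in Section 4.4.
4. Put $V(x)=\max_i(Mx)_i$. Action $b$ is *$\lambda$-best* against $x$ if $(Mx)_b\ge V(x)-\lambda$.

The function $V$ is subadditive, positively homogeneous and $1$-Lipschitz. An action that is $\lambda$-best against $x$ is $(\lambda+2\|x-x'\|)$-best against $x'$. Skew symmetry gives $x^\top Mx=0$.

### 2.2 Opponents and Objectives

We consider two kinds of behavior in round $t+1$.

- An **exact opponent** plays a best response to $c_t$, breaking ties by a fixed unknown order.
- An **$\eta$-noisy opponent**, for known $\eta$, plays each action that is not $\eta$-best against $c_t$ with conditional probability at most $1/(2n)$. Their behavior is otherwise arbitrary.

The second is a version of mean-based behavior [5]. It includes uniform trembles of probability up to $1/2$. It also includes choice proportional to $\exp(\alpha(Mc_t)_i)$, with $\eta=\ln(2n)/\alpha$.

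**Definition 2.1.** A game is *$\gamma$-decisive* if $|M_{ij}|\ge\gamma>0$ for all $i\ne j$ and every action is beaten by some action. We assume $\gamma$ is known, and call the case $\gamma=1$ a *win/lose game*. A *winning table* is a map $\beta:A\to A$ with $M_{\beta(h)h}>0$ for all $h$.

**Definition 2.2.** A distribution $q$ is *$\varepsilon$-minimax* if $V(q)\le\varepsilon$. An *$\varepsilon$-playbook* consists of such a $q$ and a map $\beta:A\to A$ with
$$\sum_i q_i\,\big(M_{ih}-M_{\beta(h)h}\big)^+\le\varepsilon\qquad\text{for all }h.$$

Thus $\beta(h)$ does almost as well against $h$ as any action to which $q$ gives appreciable weight.

### 2.3 Playing Mixed Actions

We *play a distribution* $x_t$ by choosing $a_t$ to be a largest coordinate of $\sum_{s\le t}x_s-\sum_{s<t}e_{a_s}$. This is a standard rounding rule; compare [13]. Write
$$C_t=\sum_{s\le t}w(t-s)x_s.$$
A *reading* at time $t\ge r$ is the opponent's most frequent action in rounds $t-r+1,\dots,t$.

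**Lemma 2.3 (Rounding and Reading).**

*(a) For all $m\ge0$ and all $t$,*
$$\Big\|\sum_{s\le t}w(m+t-s)(x_s-e_{a_s})\Big\|\le4n\,w(m).$$

*(b) Suppose we take $J$ readings at times fixed in advance. For a noisy opponent let $r=\lceil6n\ln(nJ/\delta)\rceil$. For an exact opponent let $r=1$ and $\eta=\delta=0$. Put*
$$\lambda=\lceil\eta\rceil+4r+8n+2.$$
*With probability at least $1-\delta$, every reading is $\lambda$-best against all vectors within distance $1$ of the corresponding $C_t$.*

The proof is in Section 6.1. From now on $\lambda$ has this value, so $\lambda=8n+6$ for an exact opponent.

## 3 OPPONENT REMEMBERS EVERYTHING

### 3.1 The Copycat Rule

Given weights $\alpha_k\ge0$, start from the matrix $Z_0=0$. At step $k$, choose a distribution $q_k$ such that every coordinate of $Z_{k-1}q_k$ is at most $\alpha_k/2$. Then receive an action $b_k$ and set
$$Z_k=Z_{k-1}+\alpha_k\big(e_{b_k}q_k^\top-q_ke_{b_k}^\top\big).$$
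Since $Z_{k-1}$ is skew-symmetric, any minimax strategy of $Z_{k-1}$ is a valid choice of $q_k$. The following is the potential argument of [7].

**Lemma 3.1.** *For any actions $b_k$ and any skew-symmetric $N$ with entries in $[-B,B]$,*
$$\sum_{k\le K}\alpha_k(Nq_k)_{b_k}\le Bn\Big(\sum_{k\le K}\alpha_k^2\Big)^{1/2}.$$

*Proof.* For skew-symmetric $Y$, we have $\langle Y,e_bq^\top-qe_b^\top\rangle=2(Yq)_b$. Also $\|e_bq^\top-qe_b^\top\|_F^2\le2$. Hence
$$\|Z_k\|_F^2\le\|Z_{k-1}\|_F^2+4\alpha_k(Z_{k-1}q_k)_{b_k}+2\alpha_k^2\le\|Z_{k-1}\|_F^2+4\alpha_k^2.$$
The sum in the lemma equals $\frac12\langle N,Z_K\rangle\le\frac12Bn\|Z_K\|_F$. □

The action $b_k$ may depend on $q_k$. We can therefore play $q_k$ for a long block and let $b_k$ be the opponent's response at the *end* of the block.

### 3.2 Algorithm

Our algorithm has two phases. The first reaches a belief that gives every action some weight and against which the copycat's average strategy is almost a best response. The second moves this belief slightly toward each action in turn. The spare weight lets us undo each move, so all $n$ probes together only double the history.

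**Algorithm 1** LearnPlaybook($\varepsilon$), where $1/\varepsilon$ is an integer

1. Set $\theta=\varepsilon/4$, $g=\varepsilon^2/(16n^2)$, $K=(4n/g)^2$, $L=2\lambda/g$, $S=KL/n$ and $R=\theta S/n$. The last four are integers.
2. For $k=1,\dots,K$:
   - Obtain $q_k$ from the copycat rule with unit weights.
   - Play $y_k=(1-\theta)q_k+\theta u$ for $L$ rounds, and take a reading $b_k$.
3. Set $q=\frac1K\sum_kq_k$ and $y=(1-\theta)q+\theta u$.
4. For $h=1,\dots,n$:
   - Play the distribution $e_h$ for $R$ rounds, and take a reading $\beta(h)$.
   - Play $(Sy-Re_h)/(S-R)$ for $S-R$ rounds.
5. Return $(q,\beta)$.

The last vector in step 4 is a distribution because $Sy_h\ge S\theta/n=R$.

### 3.3 Analysis

**Theorem 3.2 (Learning a Playbook).** *Let $w\equiv1$, and let the opponent be exact or $\eta$-noisy. In every symmetric zero-sum game, Algorithm 1 uses $2^{18}\lambda n^8/\varepsilon^6$ rounds and returns an $\varepsilon$-playbook with probability at least $1-\delta$.*

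*Proof.* The number of rounds is $2KL=64n^2\lambda/g^3$, as claimed. Assume that all $K+n$ readings satisfy Lemma 2.3.

Since $b_k$ is $\lambda$-best against $C_{kL}=C_{(k-1)L}+Ly_k$,
$$V(C_{kL})\le V(C_{(k-1)L})+L(My_k)_{b_k}+\lambda.$$
Summing over $k$ and using $C_{KL}=KLy$ gives
$$V(y)\le\frac1K\sum_k(My_k)_{b_k}+\frac\lambda L.\tag{1}$$

Define
$$N_{ij}=(1-\theta)M_{ij}+\theta\big((Mu)_i-(Mu)_j\big).$$
This matrix is skew-symmetric, has entries in $[-2,2]$, and satisfies $(Nq_k)_b=(My_k)_b-\theta q_k^\top Mu$. The average of $\theta q_k^\top Mu$ over $k$ is $\theta q^\top Mu=q^\top My$. Subtracting this from (1) and applying Lemma 3.1, we obtain
$$\sum_iq_i\big(V(y)-(My)_i\big)=V(y)-q^\top My\le\frac{2n}{\sqrt K}+\frac\lambda L=g.\tag{2}$$
In particular,
$$(1-\theta)V(q)\le V(y)+\theta\le g+2\theta\le3\varepsilon/4,$$
so $V(q)\le\varepsilon$.

Each pass through step 4 adds exactly $Sy$ to the cumulative vector. Thus $\beta(h)$ is $\lambda$-best against $ty+Re_h$ for some $t\le2KL$. For every $i$, it follows that
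$$R\big(M_{ih}-M_{\beta(h)h}\big)\le2KL\big(V(y)-(My)_i\big)+\lambda.$$
The right side is nonnegative, so we may take the positive part on the left. Averaging over $i\sim q$ and using (2),
$$\sum_iq_i\big(M_{ih}-M_{\beta(h)h}\big)^+\le\frac{2KLg+\lambda}{R}=\frac{8n^2g}{\varepsilon}+\frac{\varepsilon}{8K}\le\varepsilon.\qquad\square$$

The gap $g$ in (2) is much smaller than the spare weight $\theta$. This is why a probe can be large enough to determine the opponent's choice and still small enough to undo.

### 3.4 Winning Nearly Every Round

**Lemma 3.3 (From a Playbook to a Winning Table).** *Consider a $\gamma$-decisive game and an exact opponent with any forgetting curve. If we hold a $(\gamma^2/9)$-playbook after $t\ge1$ rounds, we can obtain a winning table in $O(t/\gamma)$ further rounds.*

*Proof.* Suppose $q_h\le1/2$, and let $p$ be the $q$-probability of the actions that beat $h$. Then
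$$\gamma^2/9\ge(Mq)_h\ge\gamma(1/2-p)-p,$$
so $p\ge7\gamma/36$. If $\beta(h)$ did not beat $h$, the sum in Definition 2.2 would be at least $\gamma p>\gamma^2/9$. Hence $\beta(h)$ beats $h$.

At most one action has $q_h>1/2$. Play it $s=\lceil3t/\gamma\rceil$ times, and replace $\beta(h)$ by the opponent's next action. The first $t$ rounds now have total weight at most $t\,w(s)\le\gamma W(s)/3$. Some action beats $h$ by at least $\gamma$, so $M_{\beta(h)h}\ge\gamma-2\gamma/3>0$. □

It remains to predict the opponent. As in [4], we use halving or the ellipsoid method; see also [11]. Section 6.1 gives the details.

**Lemma 3.4 (Prediction).** *An exact opponent can be predicted:*

*(a) efficiently, with $O(n^6\log(nT))$ mistakes in $T$ rounds, if $w\equiv1$;*

*(b) with $O(n^2\log s)$ mistakes in an infinite play, for any known $w$, if the payoffs lie in a known set of $s\ge2$ values.*

**Theorem 3.5 (Beating Fictitious Play).** *Against exact fictitious play in any $\gamma$-decisive game, a deterministic algorithm that observes no payoffs wins all but*
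$$O\big(n^9\gamma^{-13}+n^6\log(nT)\big)$$
*of $T$ rounds. Its running time is polynomial in $n$, $1/\gamma$ and $T$.*

*Proof.* Run Algorithm 1 with $1/\varepsilon=\lceil9/\gamma^2\rceil$ and apply Lemma 3.3. From then on, predict an action $\hat b$ using Lemma 3.4(a) and play $\beta(\hat b)$. Every correctly predicted round is won.

To compute $q_k$, solve the game $Z_{k-1}$ by linear programming and round to a distribution whose coordinates are multiples of $1/(2nK)$. The entries of $Z_{k-1}$ have magnitude at most $K$, so rounding changes each coordinate of $Z_{k-1}q_k$ by at most $1/2$. All numbers therefore keep polynomial length. □

If each entry above the diagonal is random with density at most $\phi$, a union bound gives the margin $\gamma=\delta/(\phi n^2)$ with probability at least $1-\delta$. The bound is thus polynomial for typical real-valued games in which no action is unbeaten.

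## 4 OPPONENT FORGETS

Forgetting can erase the history that Algorithm 1 builds. We handle this in two steps, first for long memories and then for all curves. The proofs for this section are in Section 6.2 of the Appendix.

### 4.1 Replaying What Is Forgotten

In each round we replay exactly what the opponent is about to lose, and use the remaining probability for new actions.

**Lemma 4.1 (Replay).** *Let $v(0)\ge v(1)\ge\dots\ge0$, with $v(0)>0$. Given vectors or scalars $y_1,y_2,\dots$, define $x_t$ by*
$$v(0)x_t=v(t-1)y_t+\sum_{s<t}\big(v(t-1-s)-v(t-s)\big)x_s.$$
*Then $x_t$ is a convex combination of $y_1,\dots,y_t$, with coefficients depending only on $v$, and*
$$\sum_{s\le t}v(t-s)x_s=\sum_{s\le t}v(s-1)y_s.$$

In effect, $T$ rounds against a forgetful opponent simulate $W(T)$ rounds against fictitious play.

**Theorem 4.2 (Long Memory).** *Let $w$ be known, the opponent exact or $\eta$-noisy, and $1/\varepsilon$ an integer. If $W(T)\ge2^{18}\lambda n^8/\varepsilon^6$, then in every symmetric zero-sum game we can find an $\varepsilon$-playbook within $T$ rounds, with probability at least $1-\delta$.*

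### 4.2 A Bound for Every Forgetting Curve

When memory is very short, we can elicit replies directly by repeating each action. The difficult curves lie between these regimes: too much is remembered for direct queries, and too little for the simulation. In that case our last few actions distort every reading. We make those actions identical before each copycat reading, so that the distortion is paid for once and does not accumulate.

**Theorem 4.3 (Every Forgetting Curve).** *There is an absolute constant $c$ with the following property. Against an exact opponent with any known forgetting curve, a deterministic algorithm finds a winning table in every $\gamma$-decisive game within*
$$n^{c\,\gamma^{-1}\log(2/\gamma)}$$
*rounds, without observing payoffs.*

Combining this with Lemma 3.4(b) gives the following.

**Corollary 4.4.** *In every win/lose game, an exact opponent with any known forgetting curve can be beaten in all but $n^{O(1)}$ rounds of an infinite play. The exponent does not depend on the curve.*

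For sliding windows, this bound is independent of the window length.

### 4.3 Which Opponents Reveal a Minimax Strategy

Every curve reveals winning replies in decisive games. Learning a minimax strategy requires more of the opponent's memory.

**Theorem 4.5 (Characterization).** *Fix a known curve $w$ and consider exact opponents.*

*(a) Suppose $W(T)\le D$ for an integer $D$, and let $n=256D^2$. No $T$-round algorithm finds a $(1/n)$-minimax strategy with probability greater than $1/2$ in every symmetric zero-sum game on $n$ actions.*

*(b) An $\varepsilon$-minimax strategy can be learned in $\mathrm{poly}(n,1/\varepsilon)$ rounds, with probability at least $2/3$ in every symmetric zero-sum game, if and only if $W(t)\ge t^\alpha$ for some $\alpha>0$ and all large $t$.*

### 4.4 Unknown Forgetting Curves

Call $w$ *log-convex* if it is positive and $w(j+1)/w(j)$ is nondecreasing, so that older memories fade no faster than newer ones. This class contains fictitious play, exponential and hyperbolic discounting, power laws, and all their mixtures. For these curves, learning a minimax strategy needs no replay.

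**Theorem 4.6 (Unknown Bias).** *Run the copycat rule for $K$ steps with unit weights, playing $q_k$ for $L\ge r$ rounds and then reading $b_k$. Against an exact or $\eta$-noisy opponent with any log-convex curve, in every symmetric zero-sum game,*
$$V\Big(\frac1K\sum_kq_k\Big)\le\frac n{\sqrt K}+\frac{\lambda}{W(L)}$$
*with probability at least $1-\delta$. The procedure does not use $w$.*

## 5 DISCUSSION

### 5.1 Winning and Learning

The algorithms of [4] and [12] move the opponent's belief across the whole simplex, and a long memory makes each trip expensive. Algorithm 1 makes one trip and then asks all its questions locally. Skew symmetry lets the copycat find the destination without payoffs. The absence of draws ensures that the local answers are wins.

### 5.2 Limitations

1. **Draws.** If distinct actions can draw, Theorems 3.2 and 4.2 still produce a playbook. Its reply need not beat an action that draws with everything $q$ uses.
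2. **Size of the wins.** Each win pays at least $\gamma$, but our replies need not be best responses.
3. **Noise.** For noisy opponents we prove learning guarantees only. This class includes no-regret learners, against whom no linear profit is possible.
4. **Efficiency.** We have not optimized exponents, and the one in Corollary 4.4 is in the hundreds. That corollary bounds lost and drawn rounds; its halving predictor takes exponential time.
5. **Other biases.** Theorem 4.3 requires a known, nonincreasing curve. It does not cover unknown curves or the gambler's fallacy.

## 6 APPENDIX

### 6.1 Proofs from Sections 2 and 3

#### 6.1.1 Proof of Lemma 2.3

*Proof.* (a) Let $D_t=\sum_{s\le t}(x_s-e_{a_s})$. The coordinates of $D_{t-1}+x_t$ sum to $1$, so the one we decrease is positive. By induction, all coordinates of $D_t$ exceed $-1$. They sum to zero, so $\|D_t\|\le2n$.

The weights $w(m+t-s)$ are nondecreasing in $s$. The weighted sum is therefore a nonnegative combination of the differences $D_t-D_s$, with total coefficient $w(m)$. This gives (a).

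(b) Fix a reading and an action. Let $X$ count the rounds of that reading in which the action is played without being $\eta$-best. For a noisy opponent, $\mathbb E[2^X]\le(1+1/(2n))^r$, so
$$\Pr(X\ge r/n)\le(e/4)^{r/(2n)}\le e^{-r/(6n)}\le\frac{\delta}{nJ}.$$
For an exact opponent, $X=0$.

The most frequent action occurs at least $r/n$ times. By a union bound, with probability at least $1-\delta$ each reading is $\eta$-best against some $c_s$ with $t-r\le s<t$. Consecutive vectors $c_s$ differ by at most $2$, and $\|c_t-C_t\|\le4n$ by (a). Hence $\|c_s-C_t\|\le2r+4n$, which proves the claim. □

#### 6.1.2 Proof of Lemma 3.4

*Proof.* (a) The count vector $c$ lies in the finite set $\{0,\dots,T\}^n$. Choose sufficiently small offsets $\tau_i$, decreasing along the tie-breaking order. At every such $c$, the opponent's action is then the unique maximizer of $(Mc)_i+\tau_i$.

Put $d=n^2+n$. These comparisons form a finite system of inequalities $z^\top\xi>0$ in $\xi=(M,\tau)\in\mathbb R^d$, where each $z$ has integer entries of magnitude at most $T$. By scaling, the system $z^\top\xi\ge1$ is feasible. By Cramer's rule, it has a solution with entries of magnitude at most $(dT)^d$. The Euclidean ball of radius $1/(2dT)$ around this solution satisfies all the strict inequalities.

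Run the ellipsoid method from the ball of radius $2d(dT)^d$, and predict using its center. Each mistake supplies an inequality that the center violates. Each cut shrinks the volume by a factor $e^{-\Omega(1/d)}$ and retains the small ball. There are therefore $O(d^3\log(dT))$ mistakes.

(b) There are at most $s^{n^2}n!$ pairs of a matrix and a tie-breaking order. Predict by plurality among the pairs consistent with the past. Each mistake removes at least half of them. □

### 6.2 Proofs from Section 4

#### 6.2.1 Proof of Lemma 4.1

*Proof.* The coefficients on the right of the recursion are nonnegative and sum to $v(0)$. This gives the first claim by induction. The recursion also says that $\sum_{s\le t}v(t-s)x_s$ increases by $v(t-1)y_t$ from time $t-1$ to time $t$, which gives the second. □

#### 6.2.2 Proof of Theorem 4.2

*Proof.* We run Algorithm 1 in virtual time. Let $\Lambda$ be its length. For real $\tau\in(0,\Lambda]$, let $z(\tau)$ be the distribution it plays in virtual round $\lceil\tau\rceil$, and put $z(\tau)=u$ afterwards.

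In real round $t$, let $y_t$ be the average of $z$ over $(W(t-1),W(t)]$, and play the $x_t$ given by Lemma 4.1 with $v=w$. Stop as soon as $W(t)\ge\Lambda$. The lemma gives
$$C_t=\int_0^{W(t)}z(\tau)\,d\tau.$$

When the algorithm needs a reading at virtual time $\tau$, take it at the last real round $t$ with $W(t)\le\tau$. This time is fixed in advance, and the reading is available before any value of $z$ beyond $\tau$ is needed. Also $t\ge L-1\ge r$, and $C_t$ is within distance $1$ of $\int_0^\tau z$. By Lemma 2.3(b), with probability at least $1-\delta$ all readings are $\lambda$-best against the virtual history. This is the only property of the opponent used in the proof of Theorem 3.2. □

#### 6.2.3 Proof of Theorem 4.3

*Proof.* Let $\Lambda$ be the length of Algorithm 1 for an exact opponent and $1/\varepsilon=\lceil9/\gamma^2\rceil$. Put $\sigma=\gamma^2/400$. Let $Q=n^\ell$, where $\ell$ is the least integer with $(1+\gamma/3)^\ell\ge1/\sigma$. For this proof, define in order
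$$k_0=n^2\Lambda^2,\qquad K=32n^2\Lambda Q^2k_0,\qquad m=8n\Lambda K,\qquad L=16K^2\Lambda m,$$
$$R=2Q^2k_0L,\qquad T_1=KL=16n^2\Lambda R,\qquad H=3QT_1.$$
None of these depends on $w$, and $H=n^{O(\gamma^{-1}\log(2/\gamma))}$. By Lemma 3.3, it suffices to find a winning table or a $(\gamma^2/9)$-playbook within $H+1$ rounds. Since $w$ is known, we can tell which of the following cases applies.

**Case 1: $W(H)\ge\Lambda$.** Apply Theorem 4.2.

**Case 2: $W(ns)\le(1+\gamma/3)W(s)$ for some integer $s\ge1$ with $ns\le H$.** Play each action $h$ for $s$ consecutive rounds, and let $\beta(h)$ be the opponent's next action. All earlier rounds have total weight at most $W(ns)-W(s)\le\gamma W(s)/3$. As in Lemma 3.3, $M_{\beta(h)h}\ge\gamma/3$, so $\beta$ is a winning table.

**Case 3: neither holds.** Then
$$w(j)\le\Lambda/j\quad(1\le j\le H),\qquad\qquad W(Qt)\ge W(t)/\sigma\quad(Qt\le H).\tag{3}$$
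Put $P=W(2k_0L)$ and $\rho=W(R+m)$. By (3),
$$\rho\ge W(R)\ge P/\sigma^2,\qquad P\ge W(m)\ge1.\tag{4}$$

We use the shifted curve $v(j)=w(m+j)$, with partial sums $\mu(t)=W(t+m)-W(m)$. Since $W(Qm)>W(m)$, we have $v(0)>0$. We will choose distributions $y_t$ and obtain $x_t$ from Lemma 4.1, so that
$$X_t:=\sum_{s\le t}v(t-s)x_s=\sum_{s\le t}v(s-1)y_s.$$

The rounding rule turns the $x_t$ into *default actions*. We play these except during the interruptions described below. Defaults are always computed as if no interruption had occurred. Those falling inside an interruption are never played, so they can be computed after it ends.

*Step 1: finding a minimax strategy.* Divide the first $T_1$ rounds into $K$ blocks of length $L$. In the first $k_0$ blocks take $y_t=u$. In block $k>k_0$ take $y_t=q_k$, from the copycat rule started at step $k_0+1$ with weights
$$\alpha_k=\mu(kL)-\mu((k-1)L)\le\Lambda/k.$$
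To obtain $b_k$, interrupt by playing action $1$ in rounds $kL+1,\dots,kL+m+1$, and record the opponent's action in the last of these. It is a best response to $c_{kL+m}$.

Put $z=W(m)e_1$. The vector $c_{kL+m}$ differs from $z+X_{kL}$ for two reasons:

- Rounding contributes at most $4n\,w(m)\le1/(2K)$, by Lemma 2.3(a) and (3).
- Earlier interruptions occupy at most $2Km$ rounds, each of age at least $L/2$. By (3), they contribute at most $8Km\Lambda/L=1/(2K)$.

Thus $b_k$ is $(2/K)$-best against $z+X_{kL}$, and
$$V(z+X_{kL})\le V(z+X_{(k-1)L})+\alpha_k(Mq_k)_{b_k}+2/K.$$
The vector $z$ is the same for every $k$, so these inequalities telescope. We have $V(z+X_{k_0L})\le W(k_0L+m)\le P$, and Lemma 3.1 gives
$$\sum_{k>k_0}\alpha_k(Mq_k)_{b_k}\le n\Lambda/\sqrt{k_0}=1.$$
Removing $z$ costs at most $P$. Hence
$$V(X_{T_1})\le2P+3\le5P.\tag{5}$$
Let $q=X_{T_1}/\mu(T_1)$. By (4), $\mu(T_1)\ge P(\sigma^{-2}-1)\ge5P/\sigma$, so $V(q)\le\sigma$.

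*Step 2: choosing times for the probes.* A probe will overwrite our recent play, so we need times at which that play is close to $q$.

Take $y_t=q$ for all $t>T_1$, so that $X_t=\mu(t)q$. Let $T_2$ be the first time with $\mu(T_2)\ge\mu(T_1)/\sigma$. By (3), $T_2\le2QT_1$. Since $\mu(t)/t$ is nonincreasing, we have $T_2\ge T_1/\sigma\ge4T_1$ and $\mu(T_2)\le2\mu(T_2-1)\le2\mu(T_1)/\sigma$. Therefore (4) and (5) give
$$\mu(t)V(q)\le10P/\sigma\le10\sigma\rho\qquad(t\le T_2).\tag{6}$$

Let $\pi_t$ be the total coefficient of $y_1,\dots,y_{T_1}$ in $x_t$. Then $\|x_t-q\|\le2\pi_t$. Applying Lemma 4.1 to the scalars $\mathbf 1[t\le T_1]$ gives
$$\sum_{s\le t}v(t-s)\pi_s\le\mu(T_1)\qquad\text{for all }t.$$
Sum this over $t\le2T_2$. Each $\pi_s$ with $s\le T_2$ receives coefficient at least $\mu(T_2)$, so $\sum_{s\le T_2}\pi_s\le2\sigma T_2$.

For $t\in(T_2/2,T_2]$, put $E_t=\sum_{j<R}v(j)\pi_{t-j}$. These numbers sum to at most $2\sigma T_2\mu(R)\le2\sigma\rho T_2$. Hence at least $T_2/4\ge T_1$ of them are at most $8\sigma\rho$. Choose $n$ such times $t_1<\dots<t_n$, at least $T_1/n$ apart. They can be computed from $w$, and each satisfies
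$$\Big\|\sum_{j<R}v(j)x_{t_h-j}-\mu(R)q\Big\|\le16\sigma\rho.\tag{7}$$

*Step 3: probing.* For each $h$, interrupt by playing $h$ in rounds $t_h-R+1,\dots,t_h+m+1$. Let $\beta(h)$ be the opponent's action in the last of these. The interruptions are disjoint from each other and from those of Step 1, and all end by round $H$.

The action $\beta(h)$ is a best response to $c_{t_h+m}$. Apart from rounding and earlier interruptions, this vector equals
$$\rho e_h+X_{t_h}-\sum_{j<R}v(j)x_{t_h-j}.$$
Rounding and the interruptions of Step 1 contribute at most $1/K$, as before. Earlier probes occupy at most $2nR$ rounds, each of age at least $T_1/(2n)$, and contribute at most $8n^2R\Lambda/T_1=1/2$. The total is at most $1\le\sigma\rho$.

Put $\kappa=\mu(t_h)-\mu(R)\ge0$. By (7), $c_{t_h+m}$ is within $17\sigma\rho$ of $\rho e_h+\kappa q$. Consequently, for every $i$,
$$\rho\big(M_{ih}-M_{\beta(h)h}\big)^+\le\kappa\big(V(q)-(Mq)_i\big)+34\sigma\rho.$$
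Average over $i\sim q$, and use $q^\top Mq=0$ and (6). This shows that $(q,\beta)$ is a $44\sigma$-playbook. Since $44\sigma\le\gamma^2/9$, the proof is complete. □

#### 6.2.4 Proof of Theorem 4.5

*Proof.* (a) Let $\zeta=1/(16D^2)$ and $N=8/\zeta=n/2$. The actions are $x_j$ and $z_j$ for $j\in\mathbb Z_N$. Split the $z_j$ into equal halves $Z^+$ and $Z^-$. Define two games $M^+$ and $M^-$ by
$$M^\pm_{x_{j+1}x_j}=1,\qquad M^\pm_{x_jz_j}=1,\qquad M^\pm_{z_kx_j}=\zeta\quad(k\ne j),$$
$$M^\pm_{zz'}=\pm\zeta\quad(z\in Z^+,\ z'\in Z^-).$$
Entries not determined by these and skew symmetry are zero. Use the same tie-breaking order in both games.

For $1\le t\le T$, the belief $p=c_t/W(t)$ gives our last action weight at least $1/D$. Every $z_j$ scores at most $\zeta$ against $p$. We claim that some $x_j$ scores more. Otherwise,
$$p(x_{j+1})\ge p(x_{j-1})+p(z_j)-2\zeta\qquad\text{for all }j.$$
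Choose $j$ so that our last action was $x_{j-1}$ or $z_j$. For $l=1,\dots,2D$, we get
$$p(x_{j-1+2l})\ge\frac1D-2l\zeta\ge\frac3{4D}.$$
These actions are distinct and have total probability greater than $1$, a contradiction.

After the first round, the opponent therefore plays only actions $x_j$, whose rows agree in the two games. The first action also agrees. Our output thus has the same distribution in both games.

In $M^+$, the uniform distribution on $Z^+$ earns $0$ against $Z^+$ and $\zeta$ against $Z^-$. Against each $x_j$ it earns at least $\zeta-2(1+\zeta)/N\ge\zeta/2$. So every distribution $q$ has
$$V(q)\ge\frac\zeta2\big(1-q(Z^+)\big).$$
Since $1/n=\zeta/16$, a $(1/n)$-minimax strategy has $q(Z^+)\ge7/8$. In $M^-$ it must likewise have $q(Z^-)\ge7/8$. No output succeeds in both games.

(b) If $W(t)\ge t^\alpha$ for large $t$, apply Theorem 4.2. Conversely, suppose $n^k$ rounds suffice when $\varepsilon=1/n$, for some integer $k\ge1$. Part (a) gives $W\big((256D^2)^k\big)>D$ for every positive integer $D$. Since $W$ is nondecreasing, $W(t)\ge t^{1/(3k)}$ for all large $t$. □

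#### 6.2.5 Proof of Theorem 4.6

*Proof.* Put $v_j=\sum_{i<L}w(jL+i)$. This sequence is positive and nonincreasing. It is also log-convex, because sums of log-convex sequences are log-convex by Cauchy–Schwarz. Assume the event of Lemma 2.3(b), so that each $b_k$ is $\lambda$-best against
$$Y_k:=C_{kL}=\sum_{j\le k}v_{k-j}q_j.$$

Define $\varphi_1,\varphi_2,\dots$ by $v_k=\sum_{j=1}^k\varphi_jv_{k-j}$ for $k\ge1$. Kaluza [10] showed that these numbers are nonnegative. Indeed, $\varphi_1>0$, and the ratios $r_k=v_k/v_{k-1}$ are nondecreasing, so by induction
$$v_0\varphi_{k+1}=\sum_{j=1}^k\varphi_jv_{k-j}\,(r_{k+1}-r_{k+1-j})\ge0.$$

The definition of $\varphi$ gives $Y_k=v_0q_k+\sum_{j=1}^{k-1}\varphi_jY_{k-j}$. With $d_k=(Mq_k)_{b_k}+\lambda/v_0$, we obtain
$$V(Y_k)\le(MY_k)_{b_k}+\lambda\le v_0d_k+\sum_{j=1}^{k-1}\varphi_jV(Y_{k-j}).$$
The sequence $\sum_{j\le k}v_{k-j}d_j$ satisfies this recursion with equality. By induction,
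$$V(Y_k)\le\sum_{j\le k}v_{k-j}d_j.$$

Finally, define $U_0=1/v_0$ and $v_0U_k=\sum_{j=1}^k(v_{j-1}-v_j)U_{k-j}$ for $k\ge1$. Then $U_k\ge0$ and $\sum_{j=0}^kv_jU_{k-j}=1$ for every $k$. Hence $\sum_{k\le K}U_{K-k}Y_k=\sum_{k\le K}q_k$. Subadditivity and Lemma 3.1 give
$$V\Big(\sum_{k\le K}q_k\Big)\le\sum_{k\le K}U_{K-k}V(Y_k)\le\sum_{k\le K}d_k\le n\sqrt K+\frac{K\lambda}{v_0}.$$
Divide by $K$ and use $v_0=W(L)$. □
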